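\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\title{A local invariance principle for reversible Markov chains and its applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The functional CLT of Kipnis and Varadhan holds for additive functionals of ergodic reversible Markov chains whose variance grows linearly. We show that the same hypothesis yields a local form of the theorem, in which the last partial sum is confined to an interval of fixed length. This contains the local limit theorems of Gnedenko and Stone and the convergence of the conditioned path to the Brownian bridge. No spectral gap, mixing rate, irreducibility or extra moment is assumed. The convergence holds in probability with respect to the starting point, and almost surely for irreducible chains. It can fail after averaging over the starting point. The proof rests on a forward-backward inequality for characteristic functions. We deduce that occupation times converge to Brownian local time, and we apply this to regression with an integrated regressor.
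\end{abstract}

\section{Introduction}

The central limit theorem gives the probability that a sum $S_n$ falls in an interval of length comparable to $\sqrt n$. To count visits to a level, or to condition on the value of the sum, one needs intervals of fixed length. For i.i.d.\ variables with finite variance this problem was solved by Gnedenko (1948) in the lattice case and by Stone (1965) in the nonlattice case. Liggett (1968) proved an invariance principle for the path conditioned on its endpoint.

For a stationary ergodic reversible Markov chain, Kipnis and Varadhan (1986) proved the functional CLT under the single condition that $\mathrm{var}(S_n)/n$ has a finite limit $\sigma^2$. Longla (2017, Theorem 9) gave a proof by a forward-backward martingale decomposition and applied the theorem to regression. Cuny and Peligrad (2012) obtained the CLT from almost every starting point under a slightly stronger spectral condition. Zhao et al.\ (2010), Longla et al.\ (2012) and Peligrad and Utev (2016) studied variances of nonlinear growth. Brown et al.\ (2026) showed that, for square integrable functions of irreducible aperiodic reversible chains, the variance condition is also necessary for a CLT with norming $\sqrt n$. These results do not estimate probabilities of order $n^{-1/2}$.

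Local limit theorems for Markov chains have been proved under hypotheses of another kind. The method of Nagaev (1957), developed by Guivarc'h and Hardy (1988) and Herv\'e and P\`ene (2010), needs a spectral gap on a suitable function space. Merlev\`ede et al.\ (2021) work with $\psi$-mixing chains, and Dolgopyat and Sarig (2023) with uniformly elliptic ones. Closest in spirit to the present paper is Maxwell and Woodroofe (1997), who pass from asymptotic normality to a local theorem for hidden Markov chains under additional mixing and nonlattice conditions. We know of no earlier local theorem under the Kipnis--Varadhan hypothesis alone.

We prove such a theorem, in functional form. Let $W_n$ be the normalized path of partial sums, $\varphi$ the standard normal density, and $W^y$ the Brownian bridge from $0$ to $y$. In the nonlattice case, Theorem \ref{main} shows that for every bounded interval $I$ and every bounded continuous functional $H$,
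\begin{equation}\label{intro}
\sup_{a\in\R}\Big|\sigma\sqrt n\,\E_x\big[H(W_n);\,S_n\in a+I\big]-|I|\,\varphi\Big(\frac a{\sigma\sqrt n}\Big)\E H\big(W^{a/(\sigma\sqrt n)}\big)\Big|\to0
\end{equation}
in probability with respect to the starting point $x$. The lattice case is covered too, so the only case excluded is $\sigma=0$. For an aperiodic chain the two cases are distinguished by the law of one summand, exactly as for i.i.d.\ variables. Integrating (\ref{intro}) over $a$ returns the theorem of Kipnis and Varadhan, which we use in the proof.

The new tool is Proposition \ref{dom}. It bounds the characteristic function of $S_n$ by a power of the survival probability of a killed chain, and it takes the place of the spectral gap. Section 2 contains this inequality and the local invariance principle. Section 3 treats occupation times, and Section 4 gives applications and a counterexample for the stationary law.

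\subsection{Definitions and notations}

Throughout, $(\gamma_n)_{n\in\Z}$ is a stationary ergodic Markov chain on a measurable space $(\X,\mathcal A)$, with marginal law $\pi$ and transition kernel $Q$. It is reversible: the law of $(\gamma_0,\gamma_1)$ is symmetric. We write $\PP$ for the stationary law, and $\PP_x$, $\PP_\mu$ for the law of the chain started at a point $x$ or from a distribution $\mu$. The chain is called aperiodic if $-1$ is not an eigenvalue of $Q$ on $\mathbb L^2(\pi)$. For a measurable $g:\X\to\R$, put $\xi_k=g(\gamma_k)$ and $S_n=\xi_1+\dots+\xi_n$. The Kipnis--Varadhan condition is
\begin{equation}\label{KV}
\E\xi_0=0,\qquad \E\xi_0^2<\infty,\qquad \mathrm{var}(S_n)/n\to\sigma^2\in(0,\infty).
\end{equation}

Let $\mathcal C$ be the space of continuous functions on $[0,1]$ that vanish at $0$, with the uniform norm. Let $W_n\in\mathcal C$ be the polygonal line through the points $(k/n,S_k/(\sigma\sqrt n))$. For a standard Brownian motion $W$, put $W^y(t)=W(t)+t(y-W(1))$. For $H$ bounded and continuous on $\mathcal C$, put
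$$\Gamma_H(y)=\varphi(y)\,\E H(W^y).$$
This function is uniformly continuous, and it is the density of the measure $\E[H(W);W(1)\in dy]$. We write $C_c(\R)$ for the continuous functions with compact support, $[t]$ for the integer part of $t$, and $\Longrightarrow$ for convergence in law. Constants $C$ may change from line to line.

\subsection{The Kipnis--Varadhan theorem and the Fourier operators}

We use the following form of the theorem of Kipnis and Varadhan (1986); see also Gordin and Peligrad (2011).

\medskip\noindent\textbf{Martingale approximation.} {\it Under (\ref{KV}), $S_n=\sum_{k=1}^nh(\gamma_{k-1},\gamma_k)+R_n$, where $\E(h(\gamma_0,\gamma_1)|\gamma_0)=0$, $\E h^2(\gamma_0,\gamma_1)=\sigma^2$, and $n^{-1/2}\max_{k\le n}|R_k|\to0$ in $\PP$-probability.}

\medskip
By the ergodic theorem and the martingale functional CLT, the martingale part satisfies the invariance principle under $\PP_x$ for $\pi$-almost every $x$ (see Derriennic and Lin, 2001). Consequently, for every bounded continuous $H$,
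\begin{equation}\label{cond}
\int|\E_xH(W_n)-\E H(W)|\,\pi(dx)\to0 .
\end{equation}

As in Nagaev (1957), put $T_\theta u=Q(e^{i\theta g}u)$ for bounded complex $u$, so that
$$T_\theta^nu(x)=\E_x\big[e^{i\theta S_n}u(\gamma_n)\big].$$
For $m\ge2$ and $L>0$ define
\begin{equation}\label{V}
V_\theta=1-|Qe^{i\theta g}|^2,\qquad U_{m,\theta}=\frac1{m-1}\sum_{j=0}^{m-2}Q^jV_\theta,\qquad v_{m,L}=\inf_{0<|\theta|\le L}\frac{U_{m,\theta}}{\theta^2}.
\end{equation}
Thus $V_\theta(x)\in[0,1]$ is the variance of $e^{i\theta\xi_1}$ under $\PP_x$.

\section{Local behavior of reversible Markov chains}

\subsection{The lattice of the partial sums}

Let $\Lambda$ be the smallest closed subgroup of $\R$ such that $\PP(\xi_2-\xi_0\in\Lambda)=1$.

\begin{lemma}\label{lattice}
Under (\ref{KV}), either $\Lambda=\R$ or $\Lambda=d\Z$ with $d>0$. In the second case there are measurable functions $c_n$ such that, for $\pi$-almost every $x$,
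\begin{equation}\label{coset}
\PP_x(S_n\in c_n(x)+d\Z)=1\quad\mbox{for all }n.
\end{equation}
If the chain is aperiodic, $\Lambda$ is the smallest closed subgroup having a coset that carries the law of $\xi_0$.
\end{lemma}

\begin{proof}
If $\Lambda=\{0\}$, then $S_{2n}=n(\xi_1+\xi_2)$, which contradicts (\ref{KV}). Let $\Lambda=d\Z$. The class of $\xi_k+\xi_{k+1}$ modulo $d$ does not depend on $k$, so by ergodicity it is the class of a constant $b$. Take $c_n=nb/2$ for even $n$ and $c_n=(n+1)b/2-g$ for odd $n$.

If a coset of a closed subgroup carries $\xi_0$, that subgroup contains $\Lambda$. Conversely, if $\Lambda=d\Z$, then $u=e^{2\pi ig/d}$ satisfies $Q^2u=u$. For an aperiodic ergodic chain this forces $u$ to be constant.
\end{proof}

Let $\lambda_{n,x}$ be Lebesgue measure if $\Lambda=\R$, and $d$ times the counting measure of $c_n(x)+d\Z$ if $\Lambda=d\Z$. Call $L>0$ \emph{admissible} if $\Lambda=\R$, or if $\Lambda=d\Z$ and $L<2\pi/d$. For admissible $L$, the definition of $\Lambda$ gives
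\begin{equation}\label{pos}
\E\big(1-\cos\theta(\xi_2-\xi_0)\big)>0\qquad\mbox{for }0<|\theta|\le L .
\end{equation}

\subsection{A forward-backward inequality}

The forward-backward martingale decomposition of Lyons and Zheng (1988), used by Longla et al.\ (2012) and Longla (2017), reads each step of the chain in both directions. We do the same with the phase of $T_\theta^nu$. If little cancellation occurs in the step from $x$ to $y$ and in the step from $y$ to $x$, the phase at $x$ must turn by about $\theta(g(x)+g(y))$ in two units of time. This cannot hold for all $y$ when $g(y)$ is random given $x$. Neither ergodicity nor any moment of $g$ is used in this subsection.

Fix $0<\alpha<1<p$. For complex $z$ write $\langle z\rangle=|z|^{p/2-1}z$, with $\langle0\rangle=0$. We start with two standard refinements of Jensen's inequality.

\begin{lemma}\label{jensen}
There is $c_0=c_0(\alpha,p)\in(0,1]$ such that, for every bounded complex random variable $\zeta$ and every bounded random variable $A\ge0$,
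\begin{align}
\E|\zeta|^p-|\E\zeta|^p&\ge c_0\,\E|\langle\zeta\rangle-\langle\E\zeta\rangle|^2,\label{J1}\\
(\E A)^\alpha-\E A^\alpha&\ge c_0\,\E\big(A^{\alpha/2}-(\E A)^{\alpha/2}\big)^2.\label{J2}
\end{align}
\end{lemma}

\begin{proof}
Both are clear when the mean is $0$. Otherwise, by homogeneity, take the mean to be $1$. It then suffices to bound from below by a positive constant the ratios
$$\frac{|z|^p-1-p\,\mathrm{Re}(z-1)}{|\langle z\rangle-1|^2}\quad(z\in\mathbb C,\ z\ne1),\qquad \frac{1+\alpha(t-1)-t^\alpha}{(t^{\alpha/2}-1)^2}\quad(t\ge0,\ t\ne1).$$
They are continuous, and positive by strict convexity of the numerators. At the point $1$ the numerators have a nondegenerate minimum and the denominators vanish to second order. At infinity the ratios tend to $1$ and to $\infty$.
\end{proof}

\begin{lemma}\label{block}
For $m\ge2$, $\theta\in\R$, bounded $\psi\ge0$ and bounded complex $u$,
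$$\int\Big(1+\frac{c_0}{2m}U_{m,\theta}\Big)\psi^\alpha\,|T_\theta^mu|^p\,d\pi\le\int(Q^m\psi)^\alpha|u|^p\,d\pi .$$
\end{lemma}

\begin{proof}
Write $e=e^{i\theta g}$ and $(X,Y)=(\gamma_0,\gamma_1)$. For $0\le j\le m$ put
$$\psi_j=Q^j\psi,\qquad u_j=T_\theta^{m-j}u,\qquad z_j=\psi_j^{\alpha/2}\langle u_j\rangle,\qquad I_j=\int|z_j|^2d\pi .$$
We must prove that $\int U_{m,\theta}|z_0|^2d\pi\le2m(I_m-I_0)/c_0$. For $j<m$ let
$$D_j=\|z_j(X)-e(Y)z_{j+1}(Y)\|_2 .$$

By the definition of $T_\theta$ and by reversibility,
$$u_j(X)=\E\big(e(Y)u_{j+1}(Y)\,|\,X\big),\qquad \psi_{j+1}(Y)=\E\big(\psi_j(X)\,|\,Y\big).$$
Let $Z=\psi_j(X)^{\alpha/2}e(Y)\langle u_{j+1}(Y)\rangle$. Apply (\ref{J1}) conditionally on $X$ and multiply by $\psi_j(X)^\alpha$. Apply (\ref{J2}) conditionally on $Y$ and multiply by $|u_{j+1}(Y)|^p$. Taking expectations gives
$$\E|Z|^2-I_j\ge c_0\E|Z-z_j(X)|^2,\qquad I_{j+1}-\E|Z|^2\ge c_0\E|Z-e(Y)z_{j+1}(Y)|^2 .$$
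Hence $I_{j+1}-I_j\ge c_0D_j^2/2$, and
\begin{equation}\label{energy}
\sum_{j=0}^{m-1}D_j^2\le\frac2{c_0}(I_m-I_0).
\end{equation}

Now let $j\le m-2$. Exchanging $X$ and $Y$ shows that $D_{j+1}=\|z_{j+1}(Y)-e(X)z_{j+2}(X)\|_2$. Since $|e|=1$, the triangle inequality yields
$$\big\|\overline{e(Y)}\,z_j(X)-e(X)z_{j+2}(X)\big\|_2\le D_j+D_{j+1}.$$
The variable inside the norm has conditional variance $V_\theta(X)|z_j(X)|^2$ given $X$. Therefore
$$\|V_\theta(\gamma_j)^{1/2}z_j(\gamma_j)\|_2\le D_j+D_{j+1}.$$
By stationarity, we also have $\big\|\,|z_0(\gamma_0)|-|z_j(\gamma_j)|\,\big\|_2\le D_0+\dots+D_{j-1}$. As $V_\theta\le1$, the two bounds give
$$\int(Q^jV_\theta)|z_0|^2d\pi=\|V_\theta(\gamma_j)^{1/2}z_0(\gamma_0)\|_2^2\le(D_0+\dots+D_{j+1})^2\le m\sum_{i=0}^{m-1}D_i^2 .$$
Average over $j$ and use (\ref{energy}).
\end{proof}

\begin{proposition}[Domination by a killed chain]\label{dom}
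For each $\beta\in(0,1)$ there is $c\in(0,1)$, depending only on $\beta$, with the following property. For all $m\ge2$, $n\ge m$, $\theta\in\R$, $B\in\mathcal A$ and measurable $u$ with $|u|\le1$,
$$\int_B|T_\theta^nu|\,d\pi\le\Big(\E\Big[\I_B(\gamma_0)\prod_{j=0}^{[n/m]-1}\Big(1-\frac cmU_{m,\theta}(\gamma_{jm})\Big)\Big]\Big)^\beta .$$
\end{proposition}

\begin{proof}
Take $\alpha=\sqrt\beta$, $p=1/\alpha$ and $c=c_0/4$. Put $k=cU_{m,\theta}/m$ and $K\psi=Q^m((1-k)\psi)$. Since $0\le k\le1/2$, we have $(1+2k)(1-k)^\alpha\ge1$. Lemma \ref{block}, applied to $(1-k)\psi$, therefore gives
$$\int\psi^\alpha|T_\theta^mu|^pd\pi\le\int(K\psi)^\alpha|u|^pd\pi .$$
Iterate $r=[n/m]$ times, starting from $\psi=\I_B$, and note that $|T_\theta^{n-rm}u|\le1$. With Jensen's inequality, we get
$$\Big(\int_B|T_\theta^nu|\,d\pi\Big)^p\le\int_B|T_\theta^nu|^pd\pi\le\int(K^r\I_B)^\alpha d\pi\le\Big(\int K^r\I_B\,d\pi\Big)^\alpha .$$
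By reversibility, the last integral is the expectation in the statement.
\end{proof}

\subsection{Decay of characteristic functions}

In this subsection we assume only that $\Lambda\ne\{0\}$. Call a probability measure $\mu$ on $\X$ \emph{regular} if there is $\beta\in(1/2,1)$ such that, for every admissible $L$ and some $C=C(L)$,
\begin{equation}\label{reg}
\int|T_\theta^nu|\,d\mu\le C(n\theta^2)^{-\beta}\qquad\mbox{whenever }n\ge1,\ \ 0<|\theta|\le L,\ \ |u|\le1 .
\end{equation}
Call a set $B$ regular if $\pi(B)>0$ and $\pi(\cdot\,|B)$ is regular.

\begin{proposition}\label{sets}
For every $\varepsilon\in(0,1)$ there is a regular set $B$ with $\pi(B)>1-\varepsilon$.
\end{proposition}

\begin{proof}
We first show that $\liminf_mv_{m,L}>0$ almost everywhere, for each admissible $L$. Let $\nu_y$ be the law of $g(Y)-g(Y')$, where $Y,Y'$ are independent with law $Q(y,\cdot)$. Then
$$U_{m,\theta}(x)=\int(1-\cos\theta s)\,\nu_{m,x}(ds),\qquad \nu_{m,x}=\frac1{m-1}\sum_{j=0}^{m-2}\int\nu_y\,Q^j(x,dy).$$
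By reversibility, $\int\nu_y\,\pi(dy)$ is the law of $\xi_2-\xi_0$. Apply the pointwise ergodic theorem for $Q$ to a countable convergence determining family of test functions. It shows that $\nu_{m,x}$ converges weakly to this law for almost every $x$.

Since $\Lambda\neq\{0\}$, there is a continuous $f$ with $0\le f\le1$, supported in some $[-R,R]$, such that $\E[(\xi_2-\xi_0)^2f(\xi_2-\xi_0)]>0$. For $|\theta|\le1/R$ use $1-\cos\theta s\ge\theta^2s^2f(s)/3$. For $1/R\le|\theta|\le L$ use (\ref{pos}) and the locally uniform convergence of characteristic functions. This proves the claim.

Take admissible $L_i$ that eventually exceed every admissible number. Choose $m_i$ and $\delta_i>0$ with $\pi(v_{m_i,L_i}<\delta_i)<\varepsilon2^{-i}$, and set $B=\bigcap_{i\ge1}\{v_{m_i,L_i}\ge\delta_i\}$. Fix $i$, drop it from the notation, and let $0<|\theta|\le L$. With $c$ the constant of Proposition \ref{dom} for $\beta=2/3$, we have
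$$\frac cmU_{m,\theta}\ge t\,\I_B,\qquad t=\frac{c\delta\theta^2}m\le1 .$$

We now argue as in the proof of the recurrence formula of Kac (1947). Let $q_0=1$ and $q_r=\E\prod_{j=0}^{r-1}(1-t\I_B(\gamma_{jm}))$. By stationarity,
$$q_{r-1}-q_r=t\,\E\Big[\I_B(\gamma_0)\prod_{j=1}^{r-1}(1-t\I_B(\gamma_{jm}))\Big].$$
These differences are nonincreasing in $r$ and their sum is at most $1$. So the expectation on the right is at most $1/(tr)$. With $r=[n/m]$, Proposition \ref{dom} gives (\ref{reg}) for $n\ge m$. For $n<m$ it is enough to enlarge $C$, because $n\theta^2\le mL^2$.
\end{proof}

Put $w(s)=1/(1+s^2)$. The next lemma shows that an unlikely event in the future contributes little to local probabilities.

\begin{lemma}\label{conc}
Let $\mu$ be regular and let $\kappa=1-1/(2\beta)>0$. There is $C$ such that, for $1\le k\le n$ and every event $E\in\sigma(\gamma_j,j\ge k)$,
$$\int\sup_{a\in\R}\E_x\big[\I_E\,w(S_n-a)\big]\,\mu(dx)\le\frac{C\,\PP_\mu(E)^\kappa}{\sqrt k}.$$
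\end{lemma}

\begin{proof}
Fix an admissible $L$ and let $J(s)=s^{-2}\sin^2(Ls/2)$. A constant multiple of $J(s)+J(s+\pi/L)$ dominates $w$, and its Fourier transform is bounded and supported in $[-L,L]$. Hence
$$\sup_a\E_x[\I_Ew(S_n-a)]\le C\int_{-L}^L\big|\E_x[\I_Ee^{i\theta S_n}]\big|\,d\theta .$$
By the Markov property, $\E_x[\I_Ee^{i\theta S_n}]=T_\theta^ku_\theta(x)$ for some $u_\theta$ with $|u_\theta|\le1$. The $\mu$-integral of its modulus is thus at most $\min\{\PP_\mu(E),C(k\theta^2)^{-\beta}\}$. Integrate this bound over $\theta\in\R$.
\end{proof}

Taking $k=n$ and $E$ the sure event, and using Proposition \ref{sets} and Markov's inequality, we obtain a concentration bound that needs no moments.

\begin{corollary}\label{rogozin}
Let $\rho_n(x)=\sqrt n\,\sup_a\E_xw(S_n-a)$. Then $\sup_n\pi(\rho_n>K)\to0$ as $K\to\infty$.
\end{corollary}

\subsection{Local invariance principle}

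For $F\in C_c(\R)$ and $H$ bounded and continuous on $\mathcal C$, define
$$\Delta_n(x)=\sup_{a\in\R}\Big|\sigma\sqrt n\,\E_x\big[H(W_n)F(S_n-a)\big]-\Gamma_H\Big(\frac a{\sigma\sqrt n}\Big)\int F(s-a)\,\lambda_{n,x}(ds)\Big| .$$
The expression inside is continuous in $a$, so $\Delta_n$ is measurable.

\begin{theorem}[Local invariance principle]\label{main}
Let $(\gamma_n)$ be a stationary ergodic reversible Markov chain and let $g$ satisfy (\ref{KV}). Then $\Delta_n\to0$ in $\pi$-probability, for all $F$ and $H$ as above. More precisely, $\int_B\Delta_n\,d\pi\to0$ for every regular set $B$.
\end{theorem}

If $\Lambda=\R$, we obtain (\ref{intro}) by taking $H\ge0$ and enclosing $\I_I$ between continuous functions. In particular, $\E_x[H(W_n)\,|\,S_n\in I]\to\E H(W^0)$ in $\pi$-probability when $|I|>0$. If $\Lambda=d\Z$, the choice $H=1$ gives
$$\sup_{a\in c_n(x)+d\Z}\Big|\sigma\sqrt n\,\PP_x(S_n=a)-d\,\varphi\Big(\frac a{\sigma\sqrt n}\Big)\Big|\to0\quad\mbox{in $\pi$-probability}.$$

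The theorem follows from Proposition \ref{sets}, (\ref{cond}) and the next proposition, applied to $\mu=\pi(\cdot\,|B)$.

\begin{proposition}\label{transfer}
Assume (\ref{KV}). Let $\mu$ be a regular probability measure such that
\begin{enumerate}
\item[(i)] $\mu Q^k(A)\le C\pi(A)+\varepsilon_k$ for all $A\in\mathcal A$, where $\varepsilon_k\to0$;
\item[(ii)] (\ref{cond}) holds with $\mu$ in place of $\pi$ and, if $\Lambda=d\Z$, (\ref{coset}) holds $\mu$-almost everywhere.
\end{enumerate}
Then $\int\Delta_n\,d\mu\to0$.
\end{proposition}

\begin{proof}
\emph{Step 1: exponential functionals.} Let $H(\omega)=\exp(i\sum_{j=1}^l\tau_j\omega(t_j))$ with $0<t_1<\dots<t_l\le1$, and put $\tau_*=\sum_j\tau_j$. Define
$$\chi_n(x,\tau)=\E_x\big[H(W_n)e^{i\tau W_n(1)}\big],\qquad\chi(\tau)=\E\big[H(W)e^{i\tau W(1)}\big].$$
We have $|\chi(\tau)|\le e^{-t_1(\tau+\tau_*)^2/2}$, so $2\pi\Gamma_H(y)=\int e^{-i\tau y}\chi(\tau)d\tau$. By the Markov property at time $k=[nt_1]$,
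$$\chi_n(x,\tau)=T_\theta^ku(x),\qquad\theta=\frac{\tau+\tau_*}{\sigma\sqrt n},$$
for some $u$ with $|u|\le1$. Fix an admissible $L$ and apply (\ref{reg}) with a slightly larger admissible number. For large $n$ and $|\tau|\le L\sigma\sqrt n$, this gives
$$\int|\chi_n(x,\tau)|\,\mu(dx)\le\min\{1,C|\tau+\tau_*|^{-2\beta}\}.$$
The bound is integrable in $\tau$ since $\beta>1/2$. By (ii) and dominated convergence,
\begin{equation}\label{L1}
\int\mu(dx)\int_{|\tau|\le L\sigma\sqrt n}|\chi_n(x,\tau)-\chi(\tau)|\,d\tau\to0 .
\end{equation}

Write $y=a/(\sigma\sqrt n)$. If $\Lambda=d\Z$ and $a\in c_n(x)+d\Z$, then
$$\sigma\sqrt n\,\E_x[H(W_n);S_n=a]=\frac d{2\pi}\int_{|\tau|\le\pi\sigma\sqrt n/d}e^{-i\tau y}\chi_n(x,\tau)\,d\tau .$$
By (\ref{L1}), the supremum over such $a$ of the distance to $d\,\Gamma_H(y)$ tends to $0$ in $\mathbb L^1(\mu)$. A translate of the support of $F$ contains a bounded number of lattice points, and $\Gamma_H$ is uniformly continuous. Hence $\int\Delta_nd\mu\to0$.

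If $\Lambda=\R$, consider first a function $F(s)=\int f(\theta)e^{i\theta s}d\theta$ that is integrable, with $f$ continuous and compactly supported. Then $2\pi f(0)=\int F$ and
$$\sigma\sqrt n\,\E_x[H(W_n)F(S_n-a)]=\int f\Big(\frac\tau{\sigma\sqrt n}\Big)e^{-i\tau y}\chi_n(x,\tau)\,d\tau,$$
so (\ref{L1}) again gives $\int\Delta_nd\mu\to0$. Now let $F\in C_c(\R)$. Take a Schwartz function $J$ with integral $1$ and compactly supported Fourier transform, and let $F_R$ be the convolution of $F$ with $RJ(R\,\cdot)$. Then $F_R$ has the form just treated, $\int F_R=\int F$, and $\sup|F-F_R|/w\to0$ as $R\to\infty$. Lemma \ref{conc} with $k=n$ extends the conclusion to $F$.

\emph{Step 2: local tightness.} We claim that for each $\varepsilon>0$ there is a compact $\K\subset\mathcal C$ with
\begin{equation}\label{tight}
\limsup_n\sqrt n\int\sup_a\E_x\big[\I_{\{W_n\notin\K\}}w(S_n-a)\big]\mu(dx)\le\varepsilon .
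\end{equation}
Let $\K$ consist of the paths whose restriction to $[0,1/2]$ lies in a compact set $\K_1$ and whose increment process on $[1/2,1]$ lies in a compact set $\K_2$. Put $k=[n/2]+1$. Then $\{W_n\notin\K\}=E_1\cup E_2$, where $E_1$ depends on $\gamma_0,\dots,\gamma_k$ and $E_2$ on $(\gamma_j)_{j\ge k}$. Let $E_3=\{\rho_{n-k}(\gamma_k)>K\}$. Conditioning at time $k$ gives
$$\E_x\big[\I_{E_1\setminus E_3}w(S_n-a)\big]\le K(n-k)^{-1/2}\,\PP_x(E_1).$$
Lemma \ref{conc} applies to $E_2$ and $E_3$. For $n\ge4$, the quantity under the $\limsup$ in (\ref{tight}) is therefore at most
$$2K\,\PP_\mu(E_1)+C\,\PP_\mu(E_2)^\kappa+C\,\PP_\mu(E_3)^\kappa .$$
By (i) and Corollary \ref{rogozin}, we can fix $K$ so that the last term is at most $\varepsilon/2$ for large $n$. By (ii), $(W_n)$ is tight under $\PP_\mu$. So we can then choose $\K_1$ and $\K_2$ to make the sum of the other two terms at most $\varepsilon/2$.

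\emph{Step 3: general functionals.} Let $H$ be real with $|H|\le1$, and let $\varepsilon\in(0,1)$. The bridges $W^y$ with $y$ in a bounded set form a tight family. After enlarging $\K$, we thus also have $\sup_y\varphi(y)\PP(W^y\notin\K)\le\varepsilon$.

The linear span of the functionals of Step 1 is an algebra of bounded functions. It contains the constants, is closed under conjugation and separates points. By the Stone--Weierstrass theorem it contains a real $H'$ with $|H-H'|<\varepsilon$ on $\K$. Composing $H'$ with a polynomial that approximates truncation to $[-1,1]$ on its range, we may assume in addition that $|H'|\le2$ everywhere. Then $|H-H'|\le\varepsilon+3\,\I_{\K^c}$. Step 1 for $H'$, Lemma \ref{conc} and (\ref{tight}) give $\limsup_n\int\Delta_nd\mu\le C\varepsilon$, where $C$ does not depend on $\varepsilon$.
\end{proof}

The mode of convergence can be improved in two situations. The minorization in part (a) below holds for every $\phi$-irreducible chain on a countably generated space (Meyn and Tweedie, 1993, Theorem 5.2.2).

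\begin{theorem}\label{modes}
Assume the hypotheses of Theorem \ref{main}.
\begin{enumerate}
\item[(a)] Suppose that $\mathcal A$ is countably generated and that $Q^l(x,\cdot)\ge\nu$ for all $x\in A_0$, for some $l\ge1$, some nonzero measure $\nu$ and some set $A_0$ with $\pi(A_0)>0$. Then, for $\pi$-almost every $x$, $\Delta_n(x)\to0$ for all $F$ and $H$.
\item[(b)] Suppose that there is $s>1/2$ such that, for every admissible $L$, $\int v_{m,L}^{-s}\,d\pi<\infty$ for some $m$. Then $\int\Delta_n\,d\pi\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We check the hypotheses of Proposition \ref{transfer} for $\mu=\delta_x$, using a version of Nummelin's splitting. Invariance gives $\pi(A_0)\nu\le\pi$. By Proposition \ref{sets} there is a regular set $B$ with $\nu(B)>0$, and we replace $\nu$ by its restriction to $B$. Let $r(x,y)\in[0,1]$ be a jointly measurable density of $\I_{A_0}(x)\nu(dy)$ with respect to $Q^l(x,dy)$. Take i.i.d.\ variables $\eta_j$, uniform on $[0,1]$ and independent of the chain. Mark the time $j$ if $\eta_j<r(\gamma_{j-l},\gamma_j)$, and let $N$ be the first marked time $j\ge l$. Conditioning at time $j-l$ gives
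\begin{equation}\label{split}
\PP_x(N=j,\gamma_j\in A)\le p_j\,\pi(A\cap B),\qquad p_j=\PP_x(N>j-l)/\pi(A_0),\quad j\ge l .
\end{equation}

Under $\PP$, the marks form a stationary ergodic sequence of positive intensity. Given that $0$ is marked, $\gamma_0$ has law $\bar\nu=\nu/\nu(\X)$, and by Kac's formula the $i$-th marked time after $0$ has finite mean for every $i$. The first marked time in $[j+l,\infty)$ is at most the $(j+l)$-th one. It follows that $A_\infty=\{x:\E_xN=\infty\}$ satisfies $\bar\nu Q^j(A_\infty)=0$ for all $j\ge0$. Since $\bar\nu\ll\pi$, ergodicity gives $\pi(A_\infty)=0$.

Let $x\notin A_\infty$, so that $\sum_jp_j<\infty$. By (\ref{split}), for $|u|\le1$,
$$|T_\theta^nu(x)|\le\sum_{l\le j\le n/2}p_j\int_B|T_\theta^{n-j}u|\,d\pi+\frac{2\E_xN}n .$$
Hence $\delta_x$ is regular. Similarly $Q^k(x,A)\le\pi(A)\sum_jp_j+\PP_x(N>k)$, which is (i). Finally, for $\varepsilon>0$,
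$$\PP_x\Big(\max_{k\le n}|R_{N+k}-R_N|>\varepsilon\sqrt n\Big)\le\PP\Big(\max_{k\le n}|R_k|>\varepsilon\sqrt n\Big)\sum_jp_j\to0 .$$
The remainder in the martingale approximation is therefore negligible under $\PP_x$, and (ii) holds for almost every $x$.

(b) We may assume $s\le1$. Choose $\beta<1$ with $s\beta>1/2$, and let $r=[n/m]\ge1$. By H\"older's inequality and stationarity, for $0<|\theta|\le L$,
$$\E\prod_{j=0}^{r-1}\Big(1-\frac cmU_{m,\theta}(\gamma_{jm})\Big)\le\int e^{-cr\theta^2v_{m,L}/m}d\pi\le\Big(\frac{cr\theta^2}m\Big)^{-s}\int v_{m,L}^{-s}\,d\pi .$$
By Proposition \ref{dom}, $\pi$ is regular with exponent $s\beta$. Apply Proposition \ref{transfer} with $\mu=\pi$.
\end{proof}

Example \ref{trap} shows that the threshold $1/2$ in (b) cannot be lowered. We do not know whether the conclusion of (a) holds without the minorization.

\begin{remark}\rm
Reversibility cannot be dropped. Let $\xi_k=\epsilon_k+\eta_k-\eta_{k-1}$, where the $\epsilon_k$ are fair signs, the $\eta_k$ are uniform on $[0,1/4]$, and all are independent. This is a function of the Markov chain $(\epsilon_k,\eta_k,\eta_{k-1})$. It satisfies (\ref{KV}) and the functional CLT, and $\Lambda=\R$. Yet $S_n$ never enters $(1/4,3/4)$.
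\end{remark}

\section{Occupation times of the partial sums}

\subsection{Overview}

The number of visits of $S_1,\dots,S_n$ to a fixed interval is not controlled by the functional CLT. Its convergence to Brownian local time is known for random walks (see Borodin, 1981) and for finite Markov chains (Bromberg and Kosloff, 2014). We now prove it under (\ref{KV}). The proof uses the classical approximation of a continuous increasing process by its discrete compensators.

Let $G\supset\Lambda$ be the smallest closed subgroup of $\R$ that carries $\xi_0$. Let $\lambda_G$ be Lebesgue measure if $G=\R$, and $d'$ times counting measure if $G=d'\Z$. Let $\ell^y(t)$ be the occupation density of $W$ at level $y$ up to time $t$.

\subsection{Convergence to Brownian local time}

\begin{theorem}\label{loc}
Assume the hypotheses of Theorem \ref{main}, and suppose that $\Lambda=\R$ or that the chain is aperiodic. Let $F\in C_c(\R)$, let $a_n\in G$ satisfy $a_n/(\sigma\sqrt n)\to y$, and put
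$$\ell_n(t)=\frac\sigma{\sqrt n}\sum_{k=1}^{[nt]}F(S_k-a_n).$$
Then, under the stationary law, $(W_n,\ell_n)\Longrightarrow(W,\lambda_G(F)\,\ell^y)$ in $\mathcal C\times D[0,1]$.
\end{theorem}

\begin{proof}
Assume first that $F\ge0$. For integers $0\le j<r$, let $k_j=[jn/r]$, $\mathcal G_j=\sigma(\gamma_0,\dots,\gamma_{k_j})$ and $Z_j=\ell_n((j+1)/r)-\ell_n(j/r)$; also let $k_r=n$. Define the bounded, uniformly continuous function
$$\Phi_r(z)=\int_0^{1/r}t^{-1/2}\varphi(z/\sqrt t)\,dt .$$

\emph{Step 1.} We show that, for fixed $r$ and $j$,
\begin{equation}\label{comp}
\E(Z_j|\mathcal G_j)-\lambda_G(F)\,\Phi_r(y-W_n(j/r))\to0\quad\mbox{in probability}.
\end{equation}
Put $x=\gamma_{k_j}$ and $a=a_n-S_{k_j}\in G$. By the Markov property, $\E(Z_j|\mathcal G_j)$ differs from
\begin{equation}\label{riemann}
\frac1{\sqrt n}\sum_{k=1}^{k_{j+1}-k_j}\frac1{\sqrt k}\,\varphi\Big(\frac a{\sigma\sqrt k}\Big)\int F(s-a)\,\lambda_{k,x}(ds)
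\end{equation}
by at most $n^{-1/2}\sum_{k\le n}k^{-1/2}\Delta_k(x)$, where $H=1$. By Theorem \ref{main}, this error tends to $0$ in mean on every regular set, hence in probability.

If $\Lambda=\R$, the integral in (\ref{riemann}) equals $\lambda_G(F)$. If $\Lambda=d\Z$, Lemma \ref{lattice} gives $\xi_0\in b+d\Z$ for some $b\in G$, and the integral equals $d\sum_{i\in\Z}F(kb-a+id)$. The multiples of $b$ are dense in the compact group $G/d\Z$. By unique ergodicity, the averages of these integrals over long intervals of $k$ converge to $\lambda_G(F)$, uniformly in $a\in G$.

The functions $t\mapsto t^{-1/2}\varphi(z/\sqrt t)$, $z\in\R$, are bounded by $t^{-1/2}$ and are equicontinuous away from $t=0$. In both cases, (\ref{riemann}) therefore equals $\lambda_G(F)\Phi_r(a/(\sigma\sqrt n))+o(1)$, uniformly in $a\in G$. This proves (\ref{comp}).

\emph{Step 2.} We show that, for $\mu=\pi(\cdot\,|B)$ with $B$ regular,
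\begin{equation}\label{mart}
\lim_{r\to\infty}\limsup_n\ \E_\mu\max_{i\le r}\Big|\sum_{j<i}\big(Z_j-\E(Z_j|\mathcal G_j)\big)\Big|=0 .
\end{equation}
Choose a nonnegative $F^*\in C_c(\R)$ with $F^*(s)\ge F(s+z)$ for all $s\in\R$ and all $z$ in the support of $F$. For $\eta>0$ let
$$E_k=\Big\{\frac\sigma{\sqrt n}\sum_{l=0}^{[n/r]}F^*(S_{k+l}-S_k)>\eta\Big\}\in\sigma(\gamma_j,j\ge k).$$
For every regular set $B'$, Lemma \ref{conc} and Markov's inequality give
$$\PP(E_k)=\PP(E_0)\le1-\pi(B')+C_{B'}\,\eta^{-1}(r^{-1/2}+n^{-1/2}).$$
Thus $e_r=\limsup_n\PP(E_0)$ tends to $0$ as $r\to\infty$.

Obtain $Z_j'$ from $Z_j$ by deleting the terms with an index $k$ for which $E_k$ occurs. By considering the first nonzero term that remains, we see that $Z'_j\le\eta$. Lemma \ref{conc}, applied to each term, gives
$$\E_\mu\sum_jZ_j\le C,\qquad\limsup_n\E_\mu\sum_j(Z_j-Z_j')\le Ce_r^\kappa,$$
with $C$ independent of $r$ and $\eta$. In particular $\sum_j\E_\mu(Z_j')^2\le C\eta$. By Doob's inequality for the martingale built from the $Z_j'$, the $\limsup$ in (\ref{mart}) is at most $2\sqrt{C\eta}+2Ce_r^\kappa$. Let $r\to\infty$ and then $\eta\to0$. This proves (\ref{mart}). Since $\pi(B)$ can be taken arbitrarily close to $1$, the maximum in (\ref{mart}) also tends to $0$ in $\PP$-probability, in the same iterated limit.

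\emph{Step 3.} For Brownian motion, $\Phi_r(y-W(j/r))$ is the conditional mean of $\ell^y((j+1)/r)-\ell^y(j/r)$ given the path up to time $j/r$. Doob's inequality gives
$$\E\max_{i\le r}\Big|\ell^y\Big(\frac ir\Big)-\sum_{j<i}\Phi_r\Big(y-W\Big(\frac jr\Big)\Big)\Big|^2\le4\,\E\sum_{j<r}\Big(\ell^y\Big(\frac{j+1}r\Big)-\ell^y\Big(\frac jr\Big)\Big)^2 .$$
The right side tends to $0$, because $\ell^y$ is continuous and increasing and $\ell^y(1)\in\mathbb L^2$. Combine this with Steps 1 and 2, the convergence $W_n\Longrightarrow W$ and Theorem 3.2 of Billingsley (1999). We obtain the joint convergence of $W_n$ and of the values of $\ell_n$ at finitely many dyadic times. As $\ell_n$ is monotone and its limit is continuous, the convergence holds in $\mathcal C\times D[0,1]$.

For general $F$, the approximations of Steps 1 and 2 apply simultaneously to its positive and negative parts. This gives their joint convergence, and the theorem follows by subtraction.
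\end{proof}

\section{Applications to some statistical models}

\subsection{Metropolis--Hastings chains}

A Metropolis--Hastings chain is reversible. If it is irreducible and $g$ satisfies (\ref{KV}), Theorem \ref{modes}(a) gives the local invariance principle from almost every starting point, however slowly the chain mixes. A start drawn from $\pi$ can behave differently. We show this with a sampler of the type studied by Zhao et al.\ (2010) and Longla et al.\ (2012).

\begin{example}\label{trap}\rm
Let $\X=(0,1)\cup\{-1,1\}$. Give $\pi$ mass $1/4$ at each of $\pm1$ and density $x^{-1/2}/4$ on $(0,1)$. Let $\nu$ be the probability measure proportional to $|x|\,\pi(dx)$, and put
$$Q(x,\cdot)=(1-|x|)\delta_x+|x|\nu,\qquad g(\pm1)=\pm1,\qquad g=0\ \mbox{ on }(0,1).$$
The chain is reversible, irreducible and aperiodic, and $\Lambda=\Z$. Since $Qg=0$, we have $\mathrm{var}(S_n)=n/2$. For each $\varepsilon\in(0,1)$,
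$$\PP(0<\gamma_0<\varepsilon,\ S_n=0)\ge\frac14\int_0^\varepsilon(1-x)^nx^{-1/2}dx\sim\frac{\Gamma(1/2)}{4\sqrt n}.$$
Apply Theorem \ref{modes}(a) and Fatou's lemma to the other starting points, and let $\varepsilon\to0$. This gives
$$\liminf_n\sigma\sqrt n\,\PP(S_n=0)\ge\varphi(0)+\sigma\Gamma(1/2)/4>\varphi(0).$$
So the local limit theorem fails under the stationary law, although $g$ is bounded. On the other hand,
$$V_\theta(x)\ge2\,\PP_x(\xi_1=0)\,\PP_x(\xi_1=1)(1-\cos\theta)\ge c\,|x|(1-\cos\theta)$$
for some $c>0$. Hence $\int v_{2,L}^{-s}\,d\pi<\infty$ for every $s\in(0,1/2)$ and every admissible $L$.
\end{example}

Thus convergence in probability in Theorem \ref{main} cannot be replaced by convergence in $\mathbb L^1(\pi)$. The occupation time limit of Theorem \ref{loc} nevertheless holds under the stationary law in this example.

\subsection{Regression with an integrated regressor}

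Consider the model $Y_k=bF(S_k)+\varepsilon_k$, where $F\in C_c(\R)$ is known and not identically zero. The errors are i.i.d.\ with mean $0$ and variance $s^2\in(0,\infty)$, and are independent of the chain. Park and Phillips (2001) found the rate $n^{1/4}$ for such models when the increments of the regressor form a linear process. The same rate holds for reversible increments. Let $\hat b_n=\sum_{k\le n}F(S_k)Y_k/\sum_{k\le n}F^2(S_k)$ be the least squares estimator, with $0/0=0$.

\begin{corollary}
Under the hypotheses of Theorem \ref{main} with $\Lambda=\R$,
$$n^{1/4}(\hat b_n-b)\Longrightarrow s\Big(\frac{\ell^0(1)}\sigma\int F^2(t)\,dt\Big)^{-1/2}Z,$$
where $Z$ is standard normal and independent of $\ell^0(1)$.
\end{corollary}

\begin{proof}
Put $A_n=\sum_{k\le n}F^2(S_k)$. By Theorem \ref{loc}, $A_n/\sqrt n\Longrightarrow\sigma^{-1}\ell^0(1)\int F^2$, and this limit is almost surely positive. Hence $\max_{k\le n}F^2(S_k)/A_n\to0$ in probability. Apply Lindeberg's theorem conditionally on the chain. It shows that $A_n^{-1/2}\sum_{k\le n}F(S_k)\varepsilon_k\Longrightarrow sZ$ jointly with $A_n/\sqrt n$, with independent limits. Divide the first variable by the square root of the second.
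\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=2em \itemindent=-2em \itemsep=0pt}
\item Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.
\item Borodin, A.N. (1981). On the asymptotic behavior of local times of recurrent random walks with finite variance. \emph{Theory Probab. Appl.} 26.
\item Bromberg, M. and Kosloff, Z. (2014). Weak invariance principle for the local times of partial sums of Markov chains. \emph{J. Theoret. Probab.} 27.
\item Brown, A., Rosenthal, J.S. and Zhou, Q. (2026). Markov chain CLTs: resolving open problems. arXiv:2609.07819.
\item Cuny, C. and Peligrad, M. (2012). Central limit theorem started at a point for stationary processes and additive functionals of reversible Markov chains. \emph{J. Theoret. Probab.} 25.
\item Derriennic, Y. and Lin, M. (2001). The central limit theorem for Markov chains with normal transition operators, started at a point. \emph{Probab. Theory Related Fields} 119.
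\item Dolgopyat, D. and Sarig, O. (2023). \emph{Local Limit Theorems for Inhomogeneous Markov Chains}. Springer.
\item Gnedenko, B.V. (1948). On a local limit theorem of the theory of probability. \emph{Uspekhi Mat. Nauk} 3.
\item Gordin, M. and Peligrad, M. (2011). On the functional central limit theorem via martingale approximation. \emph{Bernoulli} 17.
\item Guivarc'h, Y. and Hardy, J. (1988). Th\'eor\`emes limites pour une classe de cha\^ines de Markov et applications aux diff\'eomorphismes d'Anosov. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 24.
\item Herv\'e, L. and P\`ene, F. (2010). The Nagaev--Guivarc'h method via the Keller--Liverani theorem. \emph{Bull. Soc. Math. France} 138.
\item Kac, M. (1947). On the notion of recurrence in discrete stochastic processes. \emph{Bull. Amer. Math. Soc.} 53.
\item Kipnis, C. and Varadhan, S.R.S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104.
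\item Liggett, T.M. (1968). An invariance principle for conditioned sums of independent random variables. \emph{J. Math. Mech.} 18.
\item Longla, M. (2017). Remarks on limit theorems for reversible Markov processes and their applications. arXiv:1310.8239.
\item Longla, M., Peligrad, C. and Peligrad, M. (2012). On the functional CLT for reversible Markov chains with nonlinear growth of the variance. \emph{J. Appl. Probab.} 49.
\item Lyons, T.J. and Zheng, W.A. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158.
\item Maxwell, M. and Woodroofe, M. (1997). A local limit theorem for hidden Markov chains. \emph{Statist. Probab. Lett.} 32.
\item Merlev\`ede, F., Peligrad, M. and Peligrad, C. (2021). On the local limit theorems for psi-mixing Markov chains. \emph{ALEA} 18.
\item Meyn, S.P. and Tweedie, R.L. (1993). \emph{Markov Chains and Stochastic Stability}. Springer.
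\item Nagaev, S.V. (1957). Some limit theorems for stationary Markov chains. \emph{Theory Probab. Appl.} 2.
\item Park, J.Y. and Phillips, P.C.B. (2001). Nonlinear regressions with integrated time series. \emph{Econometrica} 69.
\item Peligrad, M. and Utev, S. (2016). On the invariance principle for reversible Markov chains. \emph{J. Appl. Probab.} 53.
\item Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.} 36.
\item Zhao, O., Woodroofe, M. and Voln\'y, D. (2010). A central limit theorem for reversible processes with nonlinear growth of variance. \emph{J. Appl. Probab.} 47.
\end{list}}

\end{document}
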